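# What Can a Delay Attack Make Mirror Descent Do? A Folk Theorem for Traffic Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A navigation system that learns by mirror descent approaches Wardrop equilibrium when feedback delays are short compared with the inverse learning rate $1/\eta$. We ask which traffic patterns an attacker can impose with longer delays. Since every latency report is eventually delivered, a pattern sustained by sublinear delays must be *balanced*: the paths in use have the least time-averaged latency. We prove a converse. Take any network with a strictly complementary equilibrium and almost any initial flow. Every balanced distribution of flows that uses the same paths as the equilibrium can be imposed, to any accuracy and for a time exponential in $1/\eta$, by delays of order $1/\eta$. This order is optimal. The delay schedule is eventually periodic and fixed in advance, so the attacker never reads a report. An attacker who does read sufficiently noisy reports can impose every balanced distribution.

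## I. Introduction

Navigation systems adjust their recommendations using travel times reported from the road. An attacker who jams the reporting channel may be unable to forge or decrypt these reports, yet still decide when they arrive. Pan, Li and Zhu [1] studied this threat for *Delayed Mirror Descent* (DMD). With a learning rate $\eta$ tuned to the delay budget $d$, they bound the loss in Beckmann potential after $T$ rounds by $\tilde O(\sqrt{d^3/T})$.

An attacker, however, can choose its budget after the learning rate has been set. Long delays are known to cause oscillations. We ask whether the attacker can *choose* the resulting traffic, and from which set.

Delays change the order of the reports but preserve their sum. A path that is slower on average is therefore abandoned eventually. This suggests a statement in the style of a folk theorem: every pattern that respects this constraint can be imposed.

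There are two difficulties. First, the attacker can push the system only with genuine reports that it has withheld, and initially these all point in about the same direction. Second, withheld reports expire and must be replaced by new ones, collected by pushing the system with the old ones. An attacker who cannot read the reports cannot see its errors accumulate. We resolve the first difficulty by showing that one generic direction generates all others. We resolve the second by using the learner to correct the errors. When DMD is pushed roughly toward a facet of the flow polytope, it settles near the equilibrium of that facet and produces nearly the same reports after every such push.

The result is a sharp transition. If $\eta d\to0$, only the equilibrium can be sustained. If $\eta d\to\infty$ and $d=o(T)$, a pattern using the equilibrium paths can be sustained exactly when it is balanced (Theorem 2 and Corollary 1). This set does not depend on the mirror map or the noise. For the usual rate $\eta\asymp T^{-1/2}$, the transition occurs at $d\asymp\sqrt T$.

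## II. Related Work

Most work on delayed learning proves convergence under a suitable learning rate. Quanrud and Khashabi [2] treat adversarial delays, and Joulani et al. [3] adapt the rate to the observed delays. Sharper guarantees are known for smooth objectives [4], [5], for online convex optimization [6], and for data-dependent delays [7]. These results do not describe the traffic once the rate is too large for the delay.

In that regime, the results we know concern instability. Stale information can make route choice oscillate [8], [9]. The closest work is that of Chotibut et al. [10], who study multiplicative weights with a large learning rate and no delay. On two roads with linear latencies, they show that the average flow stays at equilibrium while the orbit may be chaotic or have nearly the worst possible social cost. Our balance condition is a time-average identity of the same kind, classical for replicator dynamics [11]. What we add is its sufficiency, in general networks and with an optimal order of delay.

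Learners have also been steered by payments [13] and by reordering training data [12]. The latter attack chooses the order by examining the data. Our main attack does not examine them.

We borrow the virtual iterate from delayed optimization [4], and the Fenchel coupling and its reciprocity property from [14]. Restoring a degraded signal by saturating it is an idea that goes back to von Neumann [15].

## III. Problem Formulation

**Repeated Congestion Game.** We use the model of [1]. Each origin–destination (OD) pair $w$ of a finite directed graph has a demand $m_w>0$ and a finite path set $\mathcal P_w$. Let $\mathcal P=\bigcup_w\mathcal P_w$ and
$$\Delta=\Big\{\mu\in\mathbb R_{\ge0}^{\mathcal P}:\sum_{p\in\mathcal P_w}\mu_p=m_w\ \text{for all }w\Big\}.$$
The edge–path incidence matrix $\Lambda$ has columns $\Lambda_p$, and the edge flows form the polytope $Q=\Lambda\Delta$. In round $t$ the system assigns $\mu^t\in\Delta$, with edge flow $q^t=\Lambda\mu^t$. The network issues the *report* $\ell^t=\Lambda^\top l(q^t,\omega^t)$, where $l$ lists the edge latencies and the states $\omega^t$ are i.i.d.

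**Standing Assumption 1.** The mean edge latencies $c_e(u)=\mathbb E\,l_e(u,\omega)$ are continuous and strictly increasing.

**Standing Assumption 2.** Write $\ell^t=\Lambda^\top(c(q^t)+z^t)$ with $z^t$ in the range of $\Lambda$. Then $\mathbb E[\exp(\|z^t\|^2/\sigma^2)\mid q^t=q]\le e$ for all $q\in Q$.

Norms are Euclidean, $L=\max_Q\|c\|$, and $D$ is the diameter of $Q$. The Beckmann potential $\Phi(q)=\sum_e\int_0^{q_e}c_e$ is strictly convex. Its minimizer $q^*$ on $Q$ is the Wardrop equilibrium.

Let $\mathcal P^*$ be the paths that are shortest in their OD pair under $c(q^*)$, and let $Q^*$ be the face of $Q$ formed by flows on these paths. The game is *regular* if some equilibrium path flow is positive on all of $\mathcal P^*$. This is strict complementarity. Equivalently, $q^*$ lies in the relative interior $\operatorname{ri}Q^*$.

**Traffic Patterns.** A *pattern* is a probability measure $\rho$ on $Q$. Its mean flow and mean latency are $\bar q_\rho=\int q\,d\rho$ and $\bar c_\rho=\int c(q)\,d\rho$. The pattern observed up to round $t$ is $\rho_t=\frac1t\sum_{s\le t}\delta_{q^s}$. We compare patterns in the 1-Wasserstein distance $\mathsf W$. In [1], an algorithm is called $(\epsilon,\delta)$-resilient if $\Phi(\bar q_{\rho_T})-\Phi(q^*)<\epsilon$ with probability at least $1-\delta$.

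**Definition 1.** A pattern $\rho$ is *balanced* if $\langle\bar c_\rho,q-\bar q_\rho\rangle\ge0$ for all $q\in Q$, that is, if it uses only paths that are shortest under $\bar c_\rho$. The set of balanced patterns is $\mathcal B$. Its subset $\mathcal B^*$ consists of the patterns on $Q^*$ for which every path of $\mathcal P^*$ is shortest under $\bar c_\rho$.

We say that $\rho$ *uses the equilibrium paths* if $\bar q_\rho\in\operatorname{ri}Q^*$. Such a pattern is balanced exactly when it belongs to $\mathcal B^*$.

**Attack Model.** An attack with budget $d$ delivers $\ell^t$ at the end of round $t+d_t-1$, where $1\le d_t\le d$. Let $\mathcal D_t$ index the reports delivered in round $t$. The attack is *blind* if $(d_t)$ is a deterministic sequence. It is *eavesdropping* if $\mathcal D_t$ may depend on $\ell^1,\dots,\ell^t$. In both cases the attacker knows the mean latencies, the algorithm and the initial flow.

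In asymptotic statements, $T\to\infty$, the parameters $\eta$ and $d$ depend on $T$, and
$$\eta T\to\infty,\qquad \eta\log T\to0.\tag{1}$$

**Definition 2.** A family of attacks, one for each $T$, *sustains* $\rho$ if $\max_{sT\le t\le T}\mathbb E\,\mathsf W(\rho_t,\rho)\to0$ for every $s\in(0,1]$.

## IV. Traffic Assignment with Withheld Feedback

**The Delayed Mirror Descent.** Starting from a positive flow $\mu^1$, DMD sets
$$\mu^{t+1}=\operatorname*{arg\,min}_{\mu\in\Delta}\ \eta\sum_{s\in\mathcal D_t}\langle\ell^s,\mu\rangle+D_\Psi(\mu,\mu^t),$$
where $D_\Psi$ is the Bregman divergence of the mirror map $\Psi$.

**Standing Assumption 3.** We have $\Psi(\mu)=\sum_p\psi(\mu_p)$, where $\psi$ is continuous on $[0,\infty)$, differentiable on $(0,\infty)$, strongly convex on bounded intervals, and $\psi'(0+)=-\infty$.

This covers the Shannon entropy and the Tsallis entropies of index below one. Put $h=D_\Psi(\cdot,\mu^1)$ and $M=\max_\Delta h$.

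For $\mathcal S\in\{\mathcal P,\mathcal P^*\}$, let $\Delta_{\mathcal S}$ be the path flows supported on $\mathcal S$, and let $Q_{\mathcal S}=\Lambda\Delta_{\mathcal S}$. Let $\Pi_{\mathcal S}$ be the orthogonal projection onto $\mathcal T_{\mathcal S}=\operatorname{span}(Q_{\mathcal S}-Q_{\mathcal S})$. For a vector $x$ of edge *scores*, define
$$A_{\mathcal S}(x)=\max_{\mu\in\Delta_{\mathcal S}}\{\langle x,\Lambda\mu\rangle-h(\mu)\}.$$
Call the maximizer $\mu_{\mathcal S}(x)$, and set $q_{\mathcal S}=\Lambda\mu_{\mathcal S}$. The DMD iterates are positive, so adding their optimality conditions gives
$$q^t=q_{\mathcal P}(x^t),\qquad x^t=-\eta\sum_{r<t}\sum_{s\in\mathcal D_r}\big(c(q^s)+z^s\big).\tag{2}$$
The *virtual score* $\tilde x^t=-\eta\sum_{s<t}(c(q^s)+z^s)$ also counts the withheld reports.

For $a\in Q_{\mathcal S}$, define the Fenchel coupling
$$V_a(x)=A_{\mathcal S}(x)-\langle x,a\rangle-\inf_y\{A_{\mathcal S}(y)-\langle y,a\rangle\}.$$
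The advantage of the equilibrium paths is measured by
$$\operatorname{lead}(x)=\min_w\ \min\{\langle x,\Lambda_p-\Lambda_{p'}\rangle:\ p\in\mathcal P_w\cap\mathcal P^*,\ p'\in\mathcal P_w\setminus\mathcal P^*\}.$$
This function is Lipschitz, superadditive and positively homogeneous, and $\operatorname{lead}(-c(q^*))>0$. If $\mathcal P^*=\mathcal P$, all conditions on it below are void.

The following facts are proved in the Appendix.

**Lemma 1.** There is a constant $\beta$ such that:

(a) The map $q_{\mathcal S}$ is $\beta$-Lipschitz, depends only on $\Pi_{\mathcal S}x$, and is a homeomorphism from $\mathcal T_{\mathcal S}$ onto $\operatorname{ri}Q_{\mathcal S}$.

(b) The function $V_a$ is convex with gradient $q_{\mathcal S}-a$, and
$$\Big|V_a(x)-\max_{q\in Q_{\mathcal S}}\langle x,q-a\rangle\Big|\le M,\qquad \|q_{\mathcal S}(x)-a\|^2\le2\beta V_a(x).$$
Moreover, $V_a(x_n)\to0$ whenever $q_{\mathcal S}(x_n)\to a$.

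(c) We have $\langle x,q-q_{\mathcal S}(x)\rangle\le M$ for all $q\in Q_{\mathcal S}$. In particular, the paths of $\mathcal S$ whose score is at least $G$ below the best in their OD pair carry total flow at most $M/G$.

(d) As $\operatorname{lead}(x)\to\infty$, $\|q_{\mathcal P}(x)-q_{\mathcal P^*}(x)\|\to0$ uniformly.

**Relaxation.** Let $F_{\mathcal S}(x)=-\Pi_{\mathcal S}c(q_{\mathcal S}(x))$. A *relaxation* with step $\gamma$ and duration $k\gamma$ applies the map $x\mapsto x+\gamma F_{\mathcal S}(x)$ a total of $k$ times. This is mirror descent without noise or delay. It will matter that the constant $C$ below does not depend on the accuracy.

**Lemma 2.** Let $\Gamma$ be a face of $Q_{\mathcal S}$, possibly $Q_{\mathcal S}$ itself, and let $a$ minimize $\Phi$ on $\Gamma$. There is $C$ such that every $\varepsilon>0$ admits $\gamma_0,\kappa,\tau>0$ with the following property. A relaxation from $x$ ends with $\|q_{\mathcal S}-a\|\le\varepsilon$ if its step is at most $\gamma_0$, its duration is at least $CV_a(x)+\tau$, and its flows stay within $\kappa$ of $\Gamma$.

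*Proof.* By smoothness of $V_a$ and convexity of $\Phi$,
$$V_a(x+\gamma F_{\mathcal S}(x))\le V_a(x)-\gamma\big(\Phi(q_{\mathcal S}(x))-\Phi(a)\big)+\beta L^2\gamma^2/2.$$
For $v>0$, the closure of $\{q_{\mathcal S}(x):V_a(x)\ge v\}$ is compact and omits $a$, by Lemma 1(b). Since $a$ is the only minimizer on $\Gamma$, there are $b(v),\kappa(v)>0$ such that $\Phi-\Phi(a)\ge2b(v)$ at all points of this set within $\kappa(v)$ of $\Gamma$.

Take $v=\min\{1/2,\varepsilon^2/(4\beta)\}$ and $\kappa=\min\{\kappa(1),\kappa(v)\}$. For small $\gamma\le1$, a step lowers $V_a$ by at least $\gamma b(1)$ when $V_a\ge1$, and by at least $\gamma b(v)$ when $V_a\ge v$. No step raises it by more than $v$. Hence $V_a$ falls below $v$ within duration $V_a(x)/b(1)+1/b(v)+2$, and stays below $2v$ afterwards. Lemma 1(b) gives the claim with $C=1/b(1)$. ∎

For the rest of this section the game is regular and $\mathcal S=\mathcal P^*$. We write $\mathcal T,\Pi,F,\hat q$ for $\mathcal T_{\mathcal S},\Pi_{\mathcal S},F_{\mathcal S},q_{\mathcal S}$, and take balls in $\mathcal T$. Let $x^*\in\mathcal T$ be the point with $\hat q(x^*)=q^*$.

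We have $V_{q^*}(x)\le D\|x-x^*\|$. Lemma 2 with $\Gamma=Q^*$, together with Lemma 1(a), therefore gives a constant $C_1$ and a function $\tau(\cdot)$ such that, for all $r,\delta>0$,
$$\text{some relaxation of duration }C_1r+\tau(\delta)\text{ maps }B(x^*,r)\text{ into }B(x^*,\delta).\tag{3}$$
We call it a *reset*.

**Restoring Reports at the Boundary.** Let $\Gamma_1,\dots,\Gamma_n$ be the facets of $Q^*$, with outer unit normals $\xi_i\in\mathcal T$. Let $a_i$ minimize $\Phi$ on $\Gamma_i$, and put $f_i=-\Pi c(a_i)$. Thus $a_i$ is the equilibrium after some paths have been closed. The next lemma says that the reports at these points suffice to push in any direction, and that a rough push reproduces them accurately.

**Lemma 3.** (a) There is $C_2$ such that every $v\in\mathcal T$ can be written as $\sum_i\lambda_if_i$ with $\lambda_i\ge0$ and $\sum_i\lambda_i\le C_2\|v\|$.

(b) There is $\theta>0$ with the following property. For every $\delta>0$ there are $R\ge1$ and a relaxation that, for each $i$, takes every point of $B(x^*+R\xi_i,\theta R)$ to a point where $\|F-f_i\|\le\delta$.

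*Proof.* (a) Let $0\ne v\in\mathcal T$. The ray from $q^*$ in direction $v$ leaves $Q^*$ at a point $q=q^*+sv$ of some facet $\Gamma_i$, with $s>0$. By optimality of $a_i$ and convexity,
$$s\langle c(a_i),v\rangle=\langle c(a_i),q-a_i\rangle+\langle c(a_i),a_i-q^*\rangle\ge\Phi(a_i)-\Phi(q^*)>0.$$
So no closed half-space through $0$ contains all the $f_i$. Their convex hull therefore contains a ball around $0$.

(b) The facet $\Gamma_i$ consists of the flows on those paths of $\mathcal P^*$ that maximize $\langle\xi_i,\Lambda_p\rangle$ in their OD pair. Fix $\theta_0>0$ so small that, whenever $\|x-R\xi_i\|\le3\theta_0R$, every other path of $\mathcal P^*$ scores at least $\theta_0R$ below the best. By Lemma 1(c), $\hat q(x)$ is then within $O(1/R)$ of $\Gamma_i$.

Let $C$ be the largest of the constants in Lemma 2 for the facets, and set $\theta=\min\{\theta_0,\theta_0/(2CDL)\}$. Start at $x\in B(x^*+R\xi_i,\theta R)$ and relax for duration $\theta_0R/L$. The score moves by at most $\theta_0R$, so for large $R$ it stays in the region above. Since $\langle\xi_i,q-a_i\rangle\le0$ on $Q^*$, Lemma 1(b) gives
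$$CV_{a_i}(x)\le C(M+D\|x^*\|)+\theta_0R/(2L).$$
For any prescribed accuracy, Lemma 2 thus applies once $R$ is large and the step is small. Continuity of $c$ finishes the proof. ∎

**Growing a Single Direction.** Initially the attacker can collect only reports close to $\Lambda^\top c(q^1)$. We first show that a generic direction lies in no proper invariant subspace.

**Lemma 4.** There is a finite set $\mathcal N\subset\mathcal T\setminus\{0\}$, depending only on the game, with the following property. Suppose a subspace $U\subseteq\mathcal T$ satisfies $F(x^*+U)\subseteq U$ and contains a vector $g$ orthogonal to no element of $\mathcal N$. Then $U=\mathcal T$.

*Proof.* For a proper subspace $Y$ of $\mathcal T$, the slice $S_Y=Q^*\cap(q^*+Y^\perp)$ is a polytope of positive dimension with $q^*$ in its relative interior. Each of its vertices $a$ satisfies $\langle c(a),a-q^*\rangle>0$ and $a-q^*\in\mathcal T\cap Y^\perp$. Hence $\Pi c(a)\notin Y$.

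Generate a family $\mathcal Y$ of subspaces by starting from $\{0\}$ and passing from each proper member $Y$ to $Y+\mathbb R\,\Pi c(a)$, for every vertex $a$ of $S_Y$. Each step raises the dimension, so $\mathcal Y$ is finite. Let $\mathcal N$ consist of the differences of distinct vertices of $S_Y$, over all proper $Y\in\mathcal Y$.

Suppose $U\ne\mathcal T$, and choose a maximal $Y\in\mathcal Y$ contained in $U$. The function $\langle g,\cdot\rangle$ has a unique maximizer $a$ on $S_Y$, which is a vertex. For $s>0$, let $y_s$ minimize $y\mapsto V_{q^*}(x^*+sg+y)$ over $Y$. It exists because $V_{q^*}$ is coercive on $\mathcal T$, by Lemma 1(b). The first-order condition says that $q_s=\hat q(x^*+sg+y_s)$ lies in $S_Y$.

Since $y_s\perp a-q_s$, Lemma 1(c) gives $s\langle g,a-q_s\rangle\le M+D\|x^*\|$. Hence $q_s\to a$ as $s\to\infty$. By invariance $\Pi c(q_s)\in U$, so $\Pi c(a)\in U$. This contradicts the maximality of $Y$. ∎

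Call $\mu^1$ *generic* if $\langle c(\Lambda\mu^1),v\rangle\ne0$ for all $v\in\mathcal N$. For $v\neq0$ the function $s\mapsto\langle c(q+sv),v\rangle$ is strictly increasing. By Fubini's theorem, the non-generic flows form a closed null subset of $\Delta$.

Let $g=-\Pi c(q^1)$. A *run* is a sequence $x_0=x^*,x_1,\dots,x_k$ with
$$x_{j+1}-x_j\in\mathcal K_j:=\operatorname{cone}\{g,F(x_0),\dots,F(x_j)\}.$$
Runs describe an attacker who can stock any amount of reports at each score it visits.

**Lemma 5.** If $\mu^1$ is generic, some run has $\mathcal K_k=\mathcal T$.

*Proof.* Choose a run for which $U=\operatorname{span}\mathcal K_k$ has the largest dimension. Every extension of this run has its cone inside $U$. Pick a basis $b_1,\dots,b_r$ of $U$ in $\mathcal K_k$.

For each $i$, extend the run by a reset into $B(x^*,\delta)$, a move by $b_i$, and a second such reset. The steps of the second reset add up to a vector $b_i'$ in the cone with $\|b_i'+b_i\|\le2\delta$. For small $\delta$, the vectors $b_i,b_i'$ generate $U$ as a cone.

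Any point of $x^*+U$ can now be the next point of the run. Maximality gives $F(x^*+U)\subseteq U$, and Lemma 4 gives $U=\mathcal T$. ∎

## V. Vulnerability Analysis

**What No Attack Can Do.** Part (b) of the next theorem is the standard bound for delayed learning [2], [4]. We include its short proof.

**Theorem 1.** For blind and eavesdropping attacks alike:

(a) If $d=o(T)$, every sustained pattern is balanced.

(b) For all $\eta,d,T$,
$$\mathbb E\int\Phi\,d\rho_T-\Phi(q^*)\le\frac M{\eta T}+\beta(L+\sigma)^2\eta d.$$

*Proof.* Only the last $d-1$ reports can be outstanding, so
$$\mathbb E\|x^t-\tilde x^t\|\le\eta(d-1)(L+\sigma).\tag{4}$$

(a) Suppose $\rho$ is sustained. By (4) and the orthogonality of the $z^s$, the vector $-x^t/(\eta t)$ tends to $\bar c_\rho$ in $L^1$, uniformly over $T/2<t\le T$. For $q\in Q$, Lemma 1(c) gives
$$\langle\bar c_\rho,q^t-q\rangle\le\frac M{\eta t}+D\Big\|\bar c_\rho+\frac{x^t}{\eta t}\Big\|.$$
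Average over these $t$, take expectations, and let $T\to\infty$. This yields $\langle\bar c_\rho,\bar q_\rho-q\rangle\le0$.

(b) Let $V=V_{q^*}$ for $\mathcal S=\mathcal P$. Since $z^t$ has conditional mean zero, smoothness gives
$$\mathbb EV(\tilde x^{t+1})\le\mathbb EV(\tilde x^t)-\eta\,\mathbb E\langle c(q^t),q_{\mathcal P}(\tilde x^t)-q^*\rangle+\tfrac12\beta\eta^2(L+\sigma)^2.$$
The inner product is at least $\Phi(q^t)-\Phi(q^*)-\beta L\|\tilde x^t-x^t\|$. Sum over $t$, using (4) and $V(0)\le M$. ∎

**What a Blind Attack Can Do.** The following is our main result.

**Theorem 2.** Let the game be regular, let $\mu^1$ be generic, and fix $\rho\in\mathcal B^*$ and $\varepsilon>0$. There is a constant $C$, independent of $\eta$ and $T$, with the following property. For every $\eta\le1/C$, there is a blind, eventually periodic attack with budget $d\le C/\eta$ such that, for every $T$,
$$\mathbb P\big[\mathsf W(\rho_t,\rho)\le\varepsilon\ \text{ for all }C/\eta\le t\le T\big]\ge1-CTe^{-1/(C\eta)}.$$

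The proof is in the Appendix. In each period, the attacker uses old boundary reports to collect new, more accurate ones. It then moves the system to each target flow and freezes it there by withholding all feedback. Because the pattern is balanced, the reports withheld at the targets nearly cancel. They can be released together, and the system recovers in a small fraction of the period.

If $\rho\ne\delta_{q^*}$ and $\varepsilon$ is small, Theorem 1(b) shows that a budget of order $1/\eta$ is necessary, even for an eavesdropper.

**Corollary 1 (folk theorem).** Let the game be regular, let $\mu^1$ be generic, and let $d=o(T)$.

(a) If $\eta d\to0$, the only pattern that can be sustained is $\delta_{q^*}$.

(b) If $\eta d\to\infty$, blind attacks sustain every pattern in $\mathcal B^*$. In particular, a pattern that uses the equilibrium paths can be sustained if and only if it is balanced.

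*Proof.* Part (a) follows from Theorem 1(b). For (b), fix $\varepsilon$. By (1), the attack of Theorem 2 is within budget for large $T$, its initial time $C/\eta$ is $o(T)$, and its failure probability vanishes. Let $\varepsilon\to0$ slowly. Necessity is Theorem 1(a). ∎

For two common classes of games we have $\mathcal B=\mathcal B^*$, so the corollary describes all sustainable patterns.

* *Affine latencies.* Here $\bar c_\rho=c(\bar q_\rho)$, so balance forces $\bar q_\rho=q^*$.
* *Parallel roads with convex latencies, all used at equilibrium.* If a pattern abandons one road, another road has mean load above its equilibrium load. By Jensen's inequality it is slower on average than the abandoned road, so the pattern is not balanced.

**The Value of Eavesdropping.** In general, $\mathcal B^*$ cannot be replaced by $\mathcal B$ in Theorem 2.

**Proposition 1.** Some regular game has a balanced pattern and an open set of initial flows from which no blind attack, of any budget, sustains that pattern.

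*Proof.* Three OD pairs with unit demand share edges $e_1,e_2,e_3$, each with mean latency $u^4$ at load $u$. Pair $i$ has a side path through $e_i$ and a main path through the other two shared edges. All other edges are private to a path. Their total mean latency is $u$ on a main path and $28+u$ on a side path.

At equilibrium everyone takes a main path, with latency $33$ against $44$. Consider the pattern that moves one uniformly chosen pair to its side path. It gives all six paths mean latency $56$, so it is balanced.

Take a small neighborhood $O$ of $q^*$ on which $\operatorname{lead}(-c(q))\ge10$. If $\mu^1$ is close enough to equilibrium, then $\operatorname{lead}(x)\ge-1$ implies $q_{\mathcal P}(x)\in O$, because $\psi'(0+)=-\infty$.

Under a blind attack, the set $S_t$ of reports delivered before round $t$ is deterministic. By subgaussian martingale concentration, with probability at least $1-CTe^{-1/(C\eta)}$,
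$$\operatorname{lead}\Big(-\sum_{s\in S_t}z^s\Big)\ge-10|S_t|-1/\eta\qquad\text{for all }t\le T.$$
On this event, induction in (2) gives $\operatorname{lead}(x^t)\ge-1$ and $q^t\in O$ for all $t\le T$. ∎

An eavesdropper escapes this obstruction when the noise can reverse every comparison of routes.

**Theorem 3.** Suppose that, for some $r>0$,
$$\mathbb E\max\{\langle l(q,\omega),v\rangle,0\}\ge2r\qquad\text{for all }q\in Q\text{ and all unit }v\in\mathcal T_{\mathcal P}.\tag{5}$$
Then, from any initial flow and without regularity, a pattern is sustained by eavesdropping attacks with some budget $d=o(T)$ if and only if it is balanced.

The proof is in the Appendix. Condition (5) holds, for example, in an acyclic network with $l_e=c_e\omega_e$ and $c_e>0$, when the $\omega_e$ are independent with support $[0,\infty)$. This is because every nonzero circulation in such a network has a positive entry.

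**Consequences for Resilience.** We return to the average flow, on which the criterion of [1] is based.

**Proposition 2.** In a regular game, some $\rho\in\mathcal B^*$ has $\bar q_\rho\ne q^*$ if and only if $\Phi$ is not a quadratic polynomial on $Q^*$. In that case, for generic $\mu^1$, there is $\epsilon>0$ such that a blind attack with budget $O(1/\eta)$ defeats $(\epsilon,\delta)$-resilience for every fixed $\delta<1$ and all large $T$.

*Proof.* The potential is quadratic on $Q^*$ exactly when $\Pi c$ is affine there. In that case every $\rho\in\mathcal B^*$ has $\Pi c(\bar q_\rho)=\Pi\bar c_\rho=0$, so $\bar q_\rho=q^*$.

Conversely, let $\mathcal K$ be the convex cone generated by the pairs $(\Pi c(q),q-q^*)$, $q\in Q^*$. By Lemma 3(a), its first projection is all of $\mathcal T$. Suppose it contains no pair $(0,b)$ with $b\ne0$. Given $(a,b),(a,b')\in\mathcal K$, choose $(-a,b'')\in\mathcal K$ and add, obtaining $b=-b''=b'$. Thus $\mathcal K$ is the graph of an additive, positively homogeneous map, which is linear. This map is onto $\mathcal T$, hence invertible, so $\Pi c$ is affine.

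If $\Phi$ is not quadratic on $Q^*$, some pattern on $Q^*$ therefore has $\Pi\bar c_\rho=0$ and $\bar q_\rho\ne q^*$. Mixing it with enough of $\delta_{q^*}$ keeps the paths outside $\mathcal P^*$ slower, which places it in $\mathcal B^*$. Now apply Theorem 2. ∎

This does not contradict [1], where $\eta$ is tuned to the true budget. Three examples show the range of what can be imposed.

*Two identical roads.* Take unit demand and latency $1+u^4$ on each road, and write the first road's share as $(1+v)/2$. Balance means $\mathbb E(v+v^3)=0$. On $[-1,1]$,
$$v+v^3-\tfrac74v+\tfrac14=(v+1)(v-\tfrac12)^2\ge0,$$
so $\mathbb Ev\le1/7$. Equality holds when $v=-1$ has probability $5/21$ and $v=1/2$ otherwise. By symmetry and mixing, the sustainable average shares are exactly $[3/7,4/7]$. Genericity is needed here, since with symmetric noise and an equal initial split a blind attack cannot favor either road.

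*Damage that the average hides.* On $n$ parallel roads with latency $u$ and unit demand, the pattern that sends everyone to one uniformly chosen road is balanced. Its average flow is the equilibrium, so the criterion of [1] is met. Yet travel time is $n$ times its equilibrium value.

*A helpful attack.* Braess's network with demand $6$, outer edge latencies $10u$ and $50+u$, and bridge latency $10+u$ has equilibrium travel time $92$. Steepen the bridge latency beyond its equilibrium load $2$, so that it reaches $84.5$ at load $3$. List the bridge path last, and mix the path flows $(3,3,0)$ and $(1.5,1.5,3)$ with weights $6/7$ and $1/7$. Every path has mean latency $594.5/7$, so the pattern is balanced. The average travel time falls to $90.5$.

## VI. Conclusion

Once delays are long compared with $1/\eta$, timing alone lets an attacker choose any balanced pattern that uses the equilibrium paths. Encrypting the reports does not prevent this, because the schedule never reads them. By Theorem 1(b), keeping $\eta d$ small does.

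Our constants are not explicit, and the attack needs to reorder reports. We have not determined what an order-preserving jammer can impose, or which patterns in $\mathcal B\setminus\mathcal B^*$ a blind attacker can reach from a given initial flow.

## Appendix

### Proof of Theorem 2

The attack consists of a warm-up, a start-up, and a cycle that repeats forever. We design them in reverse order.

**Step 1: Plans.** A *plan* is a sequence of stages. Each stage generates finitely many *packets*. A packet has a weight $\alpha>0$ and is due at the end of its own stage or of a specified later one.

To execute the plan at rate $\eta$, give each packet $\lceil\alpha/\eta\rceil$ consecutive rounds. Deliver its reports together in the last round of the stage at which it is due. If that stage generates no packets, use the last round before it. This defines a blind attack, and the flow is constant within each stage.

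The *content* of a packet is $-(\eta/\alpha)\Pi\sum_t(c(q^t)+z^t)$, summed over its rounds. Delivering the packet adds $\alpha$ times its content to the projected score $\Pi x^t$. In the *ideal* execution, a packet generated at projected score $x$ has content exactly $F(x)$. The difference between its actual content and $F(x)$ is its *error*. A relaxation step is a stage with one packet of weight $\gamma$, due immediately.

The map $F$ is uniformly continuous. Over any fixed finite sequence of stages, small errors and small changes in the initial data therefore change all scores and contents by uniformly small amounts.

**Step 2: The cycle.** Mix $\rho$ with a little of $\delta_{q^*}$ to obtain $\rho'$ with
$$\mathsf W(\rho,\rho')\le\varepsilon/3,\qquad\Pi\bar c_{\rho'}=0,\qquad\operatorname{lead}(-\bar c_{\rho'})>0.$$
Choose $0<\varepsilon'\le\varepsilon/3$ such that
$$\operatorname{lead}(-\bar c_\nu-z)\ge0\quad\text{whenever }\mathsf W(\nu,\rho')\le\varepsilon'\text{ and }\|z\|\le\varepsilon'.\tag{6}$$
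Fix $\zeta>0$ with $(1+C_1D)\zeta\le\varepsilon'/4$. By Lemma 1(a), there are $y_1,\dots,y_K\in\mathcal T$ and positive probabilities $\pi_k$ with
$$\mathsf W\Big(\sum_k\pi_k\delta_{\hat q(y_k)},\rho'\Big)<\zeta,\qquad\Big\|\sum_k\pi_kF(y_k)\Big\|<\zeta.\tag{7}$$
Choose $\delta>0$ so that $(1+C_2)\delta\le\theta$, and so that (7) survives moving each $y_k$ by at most $\delta(1+C_2\|y_k-x^*\|)$. Take $R$ from Lemma 3(b) for accuracy $\delta/2$.

A cycle inherits packets with labels in $\{1,\dots,n\}$. Its initial state is *$\delta$-good* if the projected score lies in $B(x^*,\delta)$ and each inherited packet with label $i$ has content within $\delta$ of $f_i$.

To *jump to $y$*, write $y-x^*=\sum_i\lambda_if_i$ as in Lemma 3(a). For each $\lambda_i>0$, deliver an inherited packet with label $i$ and weight $\lambda_i$. If the initial state was $\delta$-good, a jump from $B(x^*,\delta)$ lands within $\delta(1+C_2\|y-x^*\|)$ of $y$.

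The cycle has three parts. Every reset in it leads into $B(x^*,\delta/2)$.

1. *Restocking.* For each $i$, jump to $x^*+R\xi_i$ and apply the relaxation of Lemma 3(b). Generate all packets with label $i$ needed by the next cycle. Then reset.
2. *Display.* For each $k$, jump to $y_k$, generate and withhold a packet of weight $H\pi_k$, and reset.
3. *Disposal.* Deliver the $K$ display packets together, and reset.

Here $H$ is a large constant, fixed below. The weights of the labeled packets are determined by the jump targets, so they do not depend on $H$.

Consider the ideal execution from a $\delta$-good state. The restocking jumps land within $\theta R$ of their targets, so the new packets with label $i$ have content within $\delta/2$ of $f_i$. The resets in parts 1 and 2 start in fixed balls, independent of $H$. By (7), the last reset starts in $B(x^*,\delta+\zeta H)$. Choose each reset for its ball by (3).

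The ideal cycle then maps $\delta$-good states to $(\delta/2)$-good states. Its display packets have total weight $H$, and all its other packets have total weight at most $C_1\zeta H+O(1)$. Its pattern, in which each stage counts according to the weight it generates, is thus within $\zeta+C_1D\zeta+O(1/H)$ of $\rho'$. Fix $H$ to make this at most $\varepsilon'/3$.

By Step 1 there is $\kappa>0$ with the following property. If all errors are at most $\kappa$, the cycle maps $\delta$-good states to $\delta$-good states, and the weighted pattern of its flows $\hat q$ is within $\varepsilon'/2$ of $\rho'$.

**Step 3: The start-up.** Take the run of Lemma 5. Since its cone is $\mathcal T$, it can be continued through arbitrary points. For each $i$, visit a point where $\|F-f_i\|\le\delta/2$, and finally return to $x^*$.

Express each move as a nonnegative combination of $g$ and the values of $F$ at points already visited. Use the coefficients as packet weights. The packets standing for $g$ are called *seeds* and will be generated in Step 4. At the visited points, also generate the labeled packets for the first cycle.

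The ideal execution of this plan ends in a $(\delta/2)$-good state. Shrink $\kappa$ so that it ends in a $\delta$-good state whenever it starts within $\kappa$ of $x^*$, the seeds have content within $\kappa$ of $g$, and all other errors are at most $\kappa$.

**Step 4: The warm-up.** By Lemma 1(d), choose $G$ so that $\operatorname{lead}(x)\ge G$ implies
$$\|q_{\mathcal P}(x)-\hat q(x)\|\le\varepsilon'/4,\qquad\|c(q_{\mathcal P}(x))-c(\hat q(x))\|\le\kappa/2.\tag{8}$$
If $\eta\le1$ and a packet of weight $\alpha$ has average noise of norm at most $1$, it changes the full score by at most $(\alpha+1)(L+1)$. Add these bounds over the seeds, the start-up and two cycles. Let $B$ be this sum times the Lipschitz constant of $\operatorname{lead}$.

The first stage of the attack generates the seeds at the flow $\mu^1$. It is followed by a relaxation for $\mathcal S=\mathcal P$ from the score $0$. By Lemma 2 with $\Gamma=Q$, a small step keeps the flows of this relaxation as close to $q^*$ as we wish after a bounded duration. Since $\operatorname{lead}(-c(q^*))>0$, the lead then grows without bound. By Lemma 1(d) and (a), we can fix the step and duration so that the relaxation ends with
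$$\|\Pi x-x^*\|<\kappa,\qquad\operatorname{lead}(x)>G+2B.\tag{9}$$
The whole plan is now fixed, independently of $\eta$.

**Step 5: The actual execution.** Let $\kappa'\le\min\{1,\varepsilon'\}$ be a small positive constant. Consider the event that the average noise has norm at most $\kappa'$ in every packet, up to the first end of a cycle after round $T$. Each packet contains $\Omega(1/\eta)$ conditionally i.i.d. centered subgaussian noise vectors, and there are $O(T)$ packets. The event therefore has probability at least $1-CTe^{-1/(C\eta)}$.

Work on this event, with $\kappa'$ and $\eta$ small enough. The seeds have content within $\kappa$ of $g$, and the warm-up ends with (9) by continuity. By (8), every packet generated while $\operatorname{lead}(x^t)\ge G$ has error at most $\kappa$.

By the choice of $B$, the lead stays above $G+B$ during the start-up. The first cycle thus begins in a $\delta$-good state. At that time, the virtual score differs from the score in (9) only by the seeds and the start-up packets. Hence $\operatorname{lead}(\tilde x)\ge G+B$.

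Suppose a cycle begins in a $\delta$-good state with $\operatorname{lead}(\tilde x)\ge G+B$. Throughout the cycle, the actual score differs from this initial $\tilde x$ only by inherited packets and packets of the cycle itself. Its lead is therefore at least $G$, and all errors are at most $\kappa$. By Step 2, the cycle ends in a $\delta$-good state.

By Step 2 and (8), the empirical pattern $\nu$ of the cycle is within $3\varepsilon'/4+O(\eta)\le\varepsilon'$ of $\rho'$. Over the cycle, the virtual score changes by a positive multiple of $-\bar c_\nu-z$, where $\|z\|\le\kappa'$. By (6) and superadditivity, its lead does not decrease. Both hypotheses thus hold for the next cycle, and by induction for all cycles up to round $T$.

The warm-up, the start-up and any unfinished cycle occupy $O(1/\eta)$ rounds. Convexity of $\mathsf W$ gives
$$\mathsf W(\rho_t,\rho)\le\varepsilon/3+\varepsilon'+O\big(1/(\eta t)\big),$$
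which is at most $\varepsilon$ for $t\ge C/\eta$. Every report is delivered by the end of the next cycle to begin, so $d\le C/\eta$. The delays are periodic from the first cycle on. ∎

### Proof of Theorem 3

Necessity is Theorem 1(a). For sufficiency, take $\mathcal S=\mathcal P$ and project all scores onto $\mathcal T_{\mathcal P}$. Fix $\rho\in\mathcal B$ and $\varepsilon>0$, and write $\bar c=\bar c_\rho$.

Partition $Q$ into finitely many cells of diameter at most $\varepsilon$, and apply Carathéodory's theorem to $(q,c(q))$ on the closure of each cell. This gives a pattern $\sum_{k\le K}\pi_k\delta_{a_k}$, with $\pi_k>0$, that is within $\varepsilon$ of $\rho$ and has the same mean flow and mean latency. It is balanced, so each $a_k$ minimizes $\langle\bar c,\cdot\rangle$ on $Q$. By Lemma 1(b), $V_{a_k}(y-s\bar c)$ is therefore nonincreasing in $s$.

Fix $0<\zeta<\min\{\varepsilon,r\varepsilon/(2K)\}$. Choose $y_k$ with $V_{a_k}(y_k)$ so small that, for all $s\ge0$, the flow $q_{\mathcal P}(y_k-s\bar c)$ is within $\zeta/2$ of $a_k$ and its mean latency is within $\zeta/2$ of $c(a_k)$.

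Divide time into epochs. Epoch $0$ has length $N_0$, where $1/\eta\ll N_0\ll T$. Each later epoch has length $N=\lfloor\varepsilon T\rfloor$ and consists of $K$ phases of lengths $\pi_kN+O(1)$. Separately, split the reports of each epoch into $K$ groups of nearly equal size.

Consider a group of $m$ reports. Delivering fractions of them would move the score by any vector of a zonotope, whose support function is
$$v\mapsto\eta\sum_t\max\{\langle-l(q^t,\omega^t),v\rangle,0\}.$$
Apply (5) and the martingale law of large numbers on a finite net of unit vectors. With probability tending to one, this zonotope contains the ball of radius $\eta rm$ around $0$. Every point of the zonotope has a representation with at most $\dim\mathcal T_{\mathcal P}$ fractional coefficients, by the usual basic-solution argument. Rounding these changes the point by $O(\eta\sqrt{\log T})=o(1)$, again with probability tending to one. The number of groups is bounded, so these statements hold for all groups at once.

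Put $s_j=\eta N\max\{j-1,0\}$. At the end of epoch $j$, deliver all outstanding reports from earlier epochs. Just before phase $k$ of epoch $j+1$, deliver a subset of group $k$ of epoch $j$ that brings the score within $o(1)$ of $y_k-s_j\bar c$. Deliver nothing else.

These subsets exist by induction. If $j=0$ or $k\ge2$, the required move has size $O(1)$, while the radius of the available ball tends to infinity. Suppose $j\ge1$ and $k=1$. Before the move, the score counts exactly the reports of the epochs before $j$. The earlier phases had mean latencies within $\zeta$ of their targets, and the summed noise is $o(T)$ in probability. So the score is within $\eta(\zeta T+o(T))$ of $-s_j\bar c$. By the choice of $\zeta$, the required move is smaller than the available radius $(1-o(1))\eta r\varepsilon T/K$.

The attack has budget at most $2\varepsilon T$. It gives $\mathbb E\,\mathsf W(\rho_t,\rho)\le(2+D/s)\varepsilon+o(1)$ uniformly over $sT\le t\le T$. Letting $\varepsilon\to0$ slowly completes the proof. ∎

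### Proof of Lemma 1

We drop the subscript $\mathcal S$. Strong convexity of $h$ implies that $A$ is convex and differentiable, with Lipschitz gradient $q(\cdot)$. Adding a vector orthogonal to $\mathcal T$ to $x$ changes the objective by a constant, so it leaves the maximizer unchanged. Since $\psi'(0+)=-\infty$, the maximizer $\mu(x)$ is positive on $\mathcal S$. Hence $q(x)\in\operatorname{ri}Q$ and
$$\Lambda^\top x-\nabla h(\mu(x))\perp\Delta-\Delta,\tag{10}$$
where the gradient is taken in the coordinates of $\mathcal S$.

(c) Compare $\mu(x)$ with a path flow inducing $q$, and use $0\le h\le M$. For the second claim, take the flow that uses only the best paths.

(b) The bounds $0\le h\le M$ give $-M\le A(x)-\max_{q\in Q}\langle x,q\rangle\le0$. They also place the infimum in the definition of $V_a$ in $[-M,0]$. This proves the first inequality. The second holds for every nonnegative $\beta$-smooth function.

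Suppose $q(x_n)\to a$. Every subsequence has a further subsequence along which $\mu(x_n)\to\mu$, with $\Lambda\mu=a$. The infimum is at least $-h(\mu)$, so (10) gives
$$V_a(x_n)\le A(x_n)-\langle x_n,a\rangle+h(\mu)=\sum_{p\in\mathcal S}D_\psi\big(\mu_p,\mu_p(x_n)\big).$$
Terms with $\mu_p>0$ tend to zero by continuity. The others do so because $0\le D_\psi(0,u)\le\psi(0)-\psi(u)$ for small $u$.

(a) For $a\in\operatorname{ri}Q$, part (b) shows that $V_a$ is coercive on $\mathcal T$. At its minimizer, $q(x)=a$. If $q(x)=q(x')$, then $\mu(x)$ and $\mu(x')$ both minimize $h$ over the path flows inducing this edge flow, so they coincide. By (10), $x-x'\perp\mathcal T$. Thus $q$ is a continuous bijection from $\mathcal T$ onto $\operatorname{ri}Q$. By invariance of domain it is a homeomorphism.

(d) If $\operatorname{lead}(x)\ge G$, then $\mu_{\mathcal P}(x)$ puts flow at most $M/G$ outside $\mathcal P^*$, by (c). Move this flow to paths of $\mathcal P^*$. The linear term does not decrease, and $h$ changes by $o(1)$ as $G\to\infty$, uniformly in $x$. The new flow is therefore $o(1)$-optimal on $\Delta_{\mathcal P^*}$. By strong convexity it is within $o(1)$ of $\mu_{\mathcal P^*}(x)$. ∎
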